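# Approximate Diagonalization of Laplacians – Fast, Orthogonal, and Band-Limited

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every connected undirected graph with polynomially bounded weights has a fast approximate Fourier transform. A randomized, nearly linear time algorithm computes a diagonal matrix $\Lambda$ and an implicitly represented orthogonal matrix $Q$ such that $Q\Lambda Q^\top$ is within an absolute constant factor of the Laplacian. Each column of $Q$ is a combination of eigenvectors whose eigenvalues lie within the same factor of the corresponding entry of $\Lambda$. Both $Q$ and $Q^\top$ can be applied to inverse polynomial accuracy in nearly linear time. The constant is large, but it can be taken arbitrarily close to $1$ for graphs whose spectrum has no thin stretches. The analysis rests on a higher-order Cheeger inequality with no loss in the number of clusters, which we make algorithmic using approximate Gaussian elimination.

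## 1 Introduction

The Laplacian of a graph with edge weights $\omega_{uv}$ is the symmetric matrix $L$ with $f^\top Lf=\sum_{uv}\omega_{uv}(f_u-f_v)^2$. Given positive vertex masses $\mu_v$, we put $M=\mathrm{diag}(\mu)$ and study
$$H=M^{-1/2}LM^{-1/2}.$$
Unit masses give $L$ itself, and masses equal to the degrees give the normalized Laplacian. The eigenvectors of $H$ serve as the Fourier basis of the graph. They underlie spectral clustering [LOT14, PSZ17], multiscale analysis of data [CM06], and signal processing on graphs [HVG11].

Throughout, the graph is simple and connected, with $n\ge2$ vertices and $m$ edges, and all weights and masses lie in $[1,U]$. The notation $\tilde O$ hides powers of $\log(nU)$. "With high probability" means with probability $1-1/\mathrm{poly}(nU)$.

**Spectral Decomposition.** Spielman and Teng [ST14] showed that Laplacian systems can be solved in nearly linear time. Kyng and Sachdeva [KS16] showed that the Cholesky factorization itself can be computed this quickly, if one accepts a constant factor error in the positive semidefinite order. We ask the same question about the spectral decomposition $H=Q\Lambda Q^\top$.

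The obstacle is that $Q$ is dense. Even $k$ of its columns take $nk$ numbers to write down. On a cycle, the fast Fourier transform applies $Q$ without forming it, but it relies on symmetry. On a general graph, a Laplacian solver lets us apply smooth functions of $H$, and so split a vector into overlapping frequency bands. This gives a redundant representation. Turning it into a basis requires knowing the exact dimension of each band, and then finding well-conditioned coordinates for it.

**Our Results.** Our algorithm FastEigenbasis has the following outline (Section 3 gives the details).

```
for each frequency in a geometric sequence
    Find disjoint clusters that trap the random walk at this frequency.
    Use them, with random vectors, to cut the spectrum near this frequency.
for each pair of consecutive cuts
    Cancel the clusters common to both, and build a basis for the rest.
```

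Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $H$. Let $\mathcal E(t)$ be the span of the eigenvectors with eigenvalue at most $t$, and let $N(t)=\dim\mathcal E(t)$.

**Theorem 1.1.** *There is an absolute constant $\kappa$ for which the following holds with high probability. In time $\tilde O(m)$, FastEigenbasis computes numbers $0=\Lambda_1\le\dots\le\Lambda_n$ and a representation of an $n\times n$ orthogonal matrix $Q=[q_1,\dots,q_n]$ such that*
$$\mathcal E(t/\kappa)\ \subseteq\ \mathrm{span}\{q_i:\Lambda_i\le t\}\ \subseteq\ \mathcal E(\kappa t)\qquad\text{for all }t\ge0. \tag{1}$$
*For any $x$ and any $0<\delta<1/2$, the vectors $Qx$ and $Q^\top x$ can be computed with error $\delta\|x\|$ in time $m\log^{O(1)}(nU/\delta)$.*

Orthogonality and the inclusions (1) hold exactly. Only the application of $Q$ is approximate. We write $A\preceq B$ when $B-A$ is positive semidefinite.

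**Corollary 1.2.** *Let $\Lambda=\mathrm{diag}(\Lambda_i)$, and suppose (1) holds.*

1. *For every nondecreasing function $f$, we have $Qf(\Lambda/\kappa)Q^\top\preceq f(H)\preceq Qf(\kappa\Lambda)Q^\top$. In particular, $\kappa^{-1}Q\Lambda Q^\top\preceq H\preceq\kappa\,Q\Lambda Q^\top$, and $\Lambda_k/\kappa\le\lambda_k\le\kappa\Lambda_k$ for every $k$.*
2. *Each $q_i$ is a combination of eigenvectors with eigenvalues in $[\Lambda_i/\kappa,\kappa\Lambda_i]$.*
3. *For every $k$, the vectors $q_1,\dots,q_k$ lie in $\mathcal E(\kappa^2\lambda_k)$. If $\lambda_{k+1}>\kappa^2\lambda_k$, they span exactly the same space as the first $k$ eigenvectors.*

The constant $\kappa$ is needed only where the spectrum thins out. Call the spectrum *$(\epsilon,K)$-thick* if
$$N(\kappa x)-N(x/\kappa)\ \le\ K\Big(N\big((1+\epsilon)x\big)-N\big(x/(1+\epsilon)\big)+1\Big)\qquad\text{for all }x\in[\lambda_2,\lambda_n].$$

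**Theorem 1.3.** *Fix $0<\epsilon\le1$ and $K\ge1$. For graphs with $(\epsilon,K)$-thick spectrum, Theorem 1.1 holds with $(1+\epsilon)^4$ in place of $\kappa$ in (1). The constant factors in the running times then depend on $\epsilon$ and $K$.*

We have not optimized $\kappa$ or the powers of the logarithms, and both are far too large for practical use. We do not claim that the columns of $Q$ are sparse or localized. We do not know whether $\kappa$ can be brought close to $1$ on all graphs.

**Technical Contributions.** The first idea is that disjoint clusters account for all the low eigenvalues, up to an error controlled by the number of eigenvalues near the cutoff. For an absolute constant $\Gamma$ and any frequency $\tau$, we find at least
$$N(\tau/\Gamma)-\Gamma\big(N(\Gamma\tau)-N(\tau/\Gamma)\big)$$
disjoint sets whose normalized indicator vectors nearly lie in $\mathcal E(\tau)$ (Theorem 4.1). At a wide gap, this determines the number of eigenvalues below the gap exactly. Approximate Gaussian elimination supplies a sparse graph representing the random walk at time $1/\tau$, and we search for the sets in that graph.

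The second idea is that the eigenvalues responsible for the error also provide the means to absorb it. An eigenvector near the cutoff may be placed on either side of the cut. If there are $w$ of them, then $O(w)$ dimensions are unaccounted for and $\Omega(w)$ dimensions are ours to assign. Our random matrices can therefore be rectangular by a constant factor, which keeps them well conditioned. Large square ones would have polynomial condition number.

Finally, we need coordinates for the band between two cuts, which may be much smaller than either cut. We match the clusters that the cuts share and eliminate them. The remaining problem has size proportional to the band. We solve it by carrying a coordinate basis along a short path of well-conditioned matrices.

**Comparison to other eigensolvers.** A dense matrix can be diagonalized to high accuracy in nearly matrix multiplication time [BGKS23]. Krylov methods [MM15], combined with a Laplacian solver, compute $k$ low eigenvectors explicitly, and so need $\Omega(nk)$ time. Both are more accurate than our algorithm, but neither is nearly linear when $k$ is polynomial in $n$. Spectral density estimation [CKSV18, BKM22] is fast, but it returns an approximate histogram and no basis. Subsequent work on the algorithm of [KS16] has refined its sampling rule [GKS23, BKZ26], and also produces triangular factors.

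**Comparison to Graph Wavelets.** Spectral graph wavelets [HVG11] are fast but redundant. Orthogonal filter banks are known for bipartite graphs [NO12]. Diffusion wavelets [CM06], products of Givens rotations [KTG14, LGT18], and critically sampled filter banks [LJS19] apply more generally. To our knowledge, none of them has worst-case guarantees on both accuracy and nearly linear running time. The closest theorem we know is due to Schäfer, Sullivan and Owhadi [SSO21], who obtain approximate principal components of elliptic Green's functions in nearly linear time. Their constants depend on the operator and on the geometry of the domain.

**Comparison to Spectral Clustering.** Higher-order Cheeger inequalities [LOT14, LRTV12] lose a factor that grows with the number $k$ of clusters. The gap conditions in [LOT14, OT14, PSZ17] also grow with $k$. We use the spectral embedding and radial projection of [LOT14], together with the tensor-squaring map used by Barak, Raghavendra and Steurer [BRS11]. Kun [Kun16] used a constant spectral gap to decompose sofic approximations of property (T) groups into expanders, after changing a vanishing fraction of the edges. We need to count the clusters, and to allow eigenvalues inside the gap.

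## 2 Preliminaries

**Notation.** We work in the Real RAM model, with access to Gaussian samples. We use the elementary bounds $\lambda_2\ge1/(n^2U)$ and $\lambda_n\le2nU$. For a nonempty vertex set $C$, let
$$\psi_C=M^{1/2}\mathbf 1_C/\sqrt{\mu(C)}.$$
A *cluster matrix* has columns $\psi_C$ for a family of disjoint sets $C$, so its columns are orthonormal.

For a $q\times p$ matrix, $\sigma_{\min}$ is the smallest of its $\min(p,q)$ singular values. The matrix is *well conditioned* if all of these lie between two positive constants. Constants may depend on $\epsilon$ and $K$ where these parameters occur, but never on the graph. Empty matrices are allowed.

**Approximate Gaussian Elimination.** We use two consequences of randomized elimination.

**Theorem 2.1** ([KS16]; [DKPRS17]). *For a connected graph with $m$ edges, each of the following can be computed with high probability in time $\tilde O(m)$.*

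1. *A factorization with which a system in its Laplacian can be solved to relative error $\delta$, in the energy norm, in time $\tilde O(m\log(1/\delta))$.*
2. *For a set of $k$ vertices and a constant $\gamma>0$, a Laplacian $\tilde S$ with $\tilde O(k)$ edges such that $(1-\gamma)S\preceq\tilde S\preceq S$, where $S$ is the Schur complement onto that set.*

**Fast Matrices.** A matrix with dimensions $O(n)$ and norm $\mathrm{poly}(nU)$ is *fast* if we hold a representation that applies it and its transpose to any $x$, with error $\delta\|x\|$, in time $m\log^{O(1)}(nU/\delta)$. We nest the operations of the next lemma only to a bounded depth, so the exponent remains an absolute constant. The lemma is standard, and Appendix A gives a proof.

**Lemma 2.2.**

1. *Explicit matrices with $\tilde O(m)$ nonzeros and polynomial norm are fast. So are sums, products, submatrices and block matrices formed from $O(1)$ fast matrices.*
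2. *If $B$ is fast and well conditioned, then $B^+$ and the projectors onto its range and kernel are fast. If $B$ has independent columns, then $B(B^\top B)^{-1/2}$ is fast.*
3. *(Filters.) Let $s$ and $1/s$ be at most $\mathrm{poly}(nU)$, and let $t/s\ge1+\Omega(1/\log n)$. There is a fast matrix $F_{s,t}=\varphi(H)$, where $0\le\varphi\le1$, $\varphi=1$ on $[0,s]$, and $\varphi=0$ on $[t,\infty)$. For constants $s<t$, the same holds with $H$ replaced by any fast $0\preceq A\preceq I$.*
4. *(Counting.) Let $0\preceq S\preceq I$ be fast, with at least $k_1$ eigenvalues equal to $1$ and rank at most $k_2$. For any constant $\gamma>0$, we can compute an integer in $[k_1,(1+\gamma)k_2]$ in time $\tilde O(m)$, with high probability.*
5. *(Testing.) In time $\tilde O(m)$, with high probability, we can estimate the norm of a fast matrix within a factor $2$. If the norm is $O(1)$, we can estimate $\sigma_{\min}$ within any additive constant.*

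**Sketches.** Put $s=s_0\log^4(2n)$ for a large constant $s_0$. A *sketch* with $q$ rows and $O(n)$ columns has independent entries of mean $0$ and variance $1/q$. If $q\le s$, the entries are Gaussian. Otherwise each entry equals $\pm s^{-1/2}$ with probability $s/(2q)$ for each sign, and is $0$ with the remaining probability. With high probability a sketch is fast.

**Lemma 2.3.** *For every $K\ge1$ there are $s_0$ and $c>0$ with the following property. Let $G$ be a sketch with $q=O(n)$ rows, and let $W$ be a fixed matrix with $p$ orthonormal columns, where $1\le p\le Kq$. Each statement below holds with probability at least $0.99$.*

1. *$\|GW\|\le6+\sqrt{p/q}$.*
2. *If $\max(p,q)\le K(|p-q|+1)$, then $\sigma_{\min}(GW)\ge c$.*
3. *If $q\le K(q-p)$, and $D_0,D_1$ are fixed $q\times p$ matrices of norm at most $K$, then $\sigma_{\min}\big((1-t)D_0+tD_1+GW\big)\ge c$ for all $t\in[0,1]$.*

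We prove this in Section 7. Whenever we draw a sketch to make some fast matrices well conditioned, we test them using Lemma 2.2 and draw again on failure. This changes only the constants. With high probability, $O(\log nU)$ draws suffice.

## 3 The FastEigenbasis Algorithm

The algorithm cuts the spectrum once in each of a sequence of windows. For each cut it needs a cluster matrix that accounts for most of the spectrum below.

**Definition 3.1.** A *$K$-anchor* for a window $(\alpha,\beta]$ consists of an $n\times a$ cluster matrix $\Psi$ and a fast $n\times a$ matrix $\Phi$ such that
$$\|\Phi\|\le1,\qquad \|\Phi-\Psi\|\le10^{-3},\qquad \mathrm{range}\,\Phi\subseteq\mathcal E(\beta),$$
$$N(\beta)-a\le K\big(N(\beta)-N(\alpha)+1\big).$$

For $K\ge1$, a $K$-anchor remains one when the window is enlarged.

> **Algorithm 1.** FastEigenbasis$(H,\varrho,\epsilon)$
>
> 1. Set $\theta_j=2nU\varrho^{-j}$. Let $J$ be the least index with $\varrho\theta_J<1/(n^2U)$.
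> 2. **for** $j=0$ to $J$:
>    - Find an anchor for the window $\big((1+\epsilon)\theta_j,\ \varrho\theta_j/(1+\epsilon)\big]$.
>    - From it, build a subspace $V_j$ with $\mathcal E(\theta_j)\subseteq V_j\subseteq\mathcal E(\varrho\theta_j)$ (Lemma 4.2).
> 3. **for** $j=0$ to $J-1$:
>    - Build a fast orthonormal basis $Q_j$ of $V_j\cap V_{j+1}^\perp$ (Lemma 4.3).
> 4. **return** $Q=[\,q_1,Q_{J-1},\dots,Q_0\,]$, where $q_1$ is the unit vector along $M^{1/2}\mathbf 1$. Assign the value $0$ to $q_1$ and the value $\theta_j$ to each column of $Q_j$.

**Theorem 3.2.** *Fix $0<\epsilon\le1$, $K\ge1$ and $\varrho\ge(1+\epsilon)^4$. Suppose that Step 2 finds a $K$-anchor for every window in time $\tilde O(m)$. Then the conclusions of Theorem 1.1 hold with $\varrho$ in place of $\kappa$.*

## 4 Analysis of the Algorithm using Anchored Cuts

This section states three intermediate results and derives our theorems from them. The result on clusters is proved in Section 5, and those on cuts and bands in Section 6.

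### 4.1 Clusters and the Low Spectrum

**Theorem 4.1.** *There is an absolute constant $\Gamma\ge2$ with the following property. Let $\tau$ and $1/\tau$ be at most $\mathrm{poly}(nU)$. With high probability, in time $\tilde O(m)$, we can compute an $n\times a$ cluster matrix $\Psi$ such that*
$$\|(I-F_{\tau,2\tau})\Psi\|\le10^{-3}\qquad\text{and}\qquad a\ \ge\ N(\tau/\Gamma)-\Gamma\big(N(\Gamma\tau)-N(\tau/\Gamma)\big).$$

### 4.2 Cuts and Bands

**Lemma 4.2** (Cuts). *Let $(\Psi,\Phi)$ be a $K$-anchor for a window $(\alpha_0,\beta_0]$ of Algorithm 1. With high probability, in time $\tilde O(m)$, we can compute*

- *numbers $\alpha\in[\alpha_0/(1+\epsilon),\alpha_0]$ and $\beta\in[\beta_0,(1+\epsilon)\beta_0]$,*
- *a fast $n\times(a+d)$ matrix $B$ of norm $O(1)$ whose first $a$ columns are $\Phi$, and*
- *a fast, well-conditioned $e\times(a+d)$ matrix $Z$ with independent rows,*

*such that the following hold, where $w=N(\beta)-N(\alpha)$ and $V=B(\ker Z)$.*

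1. *$d,e=O(w+1)$, and $\|By\|=\Omega(\|y\|)$ for all $y\in\ker Z$.*
2. *$\mathcal E(\alpha_0/(1+\epsilon))\subseteq V\subseteq\mathcal E((1+\epsilon)\beta_0)$.*
3. *$N(\alpha)+w/4\le\dim V\le N(\beta)-w/4+1$.*

The dimension of $V$ is the known integer $a+d-e$. Part 3 says that each side of the cut receives a constant share of the window.

**Lemma 4.3** (Bands). *Let $V$ and $V'$ be cuts from Lemma 4.2 for windows $(\alpha_0,\beta_0]$ and $(\alpha_0',\beta_0']$, where $(1+\epsilon)\beta_0'\le\alpha_0/(1+\epsilon)$. With high probability, in time $\tilde O(m)$, we can construct a fast matrix whose columns are an orthonormal basis of $V\cap V'^\perp$.*

### 4.3 Analyzing FastEigenbasis

**Proof of Theorem 3.2.** Lemma 4.2 gives $V_{j+1}\subseteq\mathcal E(\theta_j)\subseteq V_j$. The bounds on $\lambda_2$ and $\lambda_n$ give $V_0=\mathbb R^n$ and $V_J=\ker H$. Hence $q_1$ and the bands form an orthogonal decomposition of $\mathbb R^n$, and $Q$ is orthogonal.

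For $t\in[\theta_j,\varrho\theta_j)$ with $0\le j\le J$, the middle space in (1) is $V_j$, and
$$\mathcal E(t/\varrho)\subseteq\mathcal E(\theta_j)\subseteq V_j\subseteq\mathcal E(\varrho\theta_j)\subseteq\mathcal E(\varrho t).$$
For larger $t$, all three spaces in (1) equal $\mathbb R^n$. For smaller $t$, they all equal $\ker H$. Since $J=O(\log nU)$, the time bounds follow from Lemmas 4.2 and 4.3. ∎

**Proof of Theorem 1.1.** Take $\epsilon=1$ and $\varrho=\kappa=4\Gamma^2$. The $j$th window is $(\tau/\Gamma,\Gamma\tau]$ with $\tau=2\Gamma\theta_j$. By Theorem 4.1, $(\Psi,F_{\tau,2\tau}\Psi)$ is a $(\Gamma+1)$-anchor for it. Now apply Theorem 3.2. ∎

**Proof of Corollary 1.2.** For $f=\mathbf 1_{(t,\infty)}$, part 1 restates (1). On any finite set, a nondecreasing function is a constant plus a nonnegative combination of these step functions. This proves the matrix inequalities, and the eigenvalue bounds follow by the min-max principle.

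The vector $q_i$ lies in $\mathcal E(\kappa\Lambda_i)$ and is orthogonal to $\mathcal E(t/\kappa)$ for every $t<\Lambda_i$, which gives part 2. Part 3 follows from $\Lambda_k\le\kappa\lambda_k$. ∎

**Proof of Theorem 1.3.** Take $\varrho=(1+\epsilon)^4$, so that each window has the form $(x/(1+\epsilon),(1+\epsilon)x]$. The power method on $H$ and on $H^+$ gives estimates $\hat\lambda_n\in[\lambda_n/(1+\epsilon),\lambda_n]$ and $\hat\lambda_2\in[\lambda_2,(1+\epsilon)\lambda_2)$.

If $x\ge\hat\lambda_n$, then $\Psi=\Phi=I$ is a $1$-anchor. If $x\le\hat\lambda_2$, then $\Psi=\Phi=q_1$ is a $1$-anchor. Otherwise $x\in[\lambda_2,\lambda_n]$, and we apply Theorem 4.1 with $\tau=x/2$. Then $\Phi=F_{\tau,2\tau}\Psi$ has range in $\mathcal E(x)$, and
$$N((1+\epsilon)x)-a\le(\Gamma+1)\big(N(\kappa x)-N(x/\kappa)\big).$$
By thickness, this is a $(\Gamma+1)K$-anchor. Apply Theorem 3.2. ∎

## 5 Cluster Finding Proofs

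In this section we prove Theorem 4.1. Put $\eta=10^{-7}$, and let $\gamma=1/\Gamma$ be a sufficiently small absolute constant. The constants hidden in $O(\gamma)$ do not depend on $\gamma$.

### 5.1 A Sparse Graph for the Random Walk

Divide the edge weights by $\tau$, and attach to each vertex $v$ a pendant copy by an edge of weight $\mu_v$. The Schur complement onto the copies is
$$M-M(M+L/\tau)^{-1}M=M^{1/2}A_\tau M^{1/2},\qquad A_\tau=H(\tau I+H)^{-1}.$$
Theorem 2.1 gives a graph with $\tilde O(n)$ edges and Laplacian $\tilde L$ such that $A=M^{-1/2}\tilde LM^{-1/2}$ satisfies
$$(1-\gamma)A_\tau\preceq A\preceq A_\tau\preceq I.$$
For the rest of the section, edges and weights refer to this graph. Each vertex $u$ has weighted degree at most $\mu_u$.

Let $A$ have $k$ eigenvalues in $[0,\gamma]$ and $w$ eigenvalues in $(\gamma,0.99)$. By the min-max principle,
$$k\ge N(\tau/\Gamma),\qquad k+w\le N(\Gamma\tau). \tag{2}$$

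For a set $S$, let $\partial(S)$ be the total weight of the edges leaving $S$. Let $\mathrm{vol}(S)$ be $|S|$ plus the number of edge ends in $S$. Let $\nu_1(S)\le\nu_2(S)$ be the two smallest eigenvalues of the principal submatrix $A_S$, with $\nu_2=\infty$ for a singleton. By interlacing, neither increases when $S$ grows.

A nonempty set $C$ is a *cluster* if $\partial(C)\le\eta\mu(C)$ and
$$\sum_{uv\subseteq C}\omega_{uv}(f_u-f_v)^2\ \ge\ \frac1{20}\sum_{u\in C}\mu_uf_u^2\qquad\text{whenever }\sum_{u\in C}\mu_uf_u=0. \tag{3}$$
If $\Psi$ is the matrix of a family of disjoint clusters, then
$$\Psi^\top A\Psi\preceq2\eta I. \tag{4}$$
To see this, apply $(f_u-f_v)^2\le2f_u^2+2f_v^2$ to each edge that leaves a cluster.

**Lemma 5.1.** *There is a procedure Extract$(S)$, running in time $\tilde O(\mathrm{vol}(S))$, that with high probability returns either a cluster contained in $S$ or nothing. If $\nu_1(S)\le\eta^2/16$ and $\nu_2(S)\ge4/5$, then with high probability it returns a cluster.*

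**Proof.** Suppose first that the hypotheses hold. The power method on $I-A_S$ finds a vector $x$ supported on $S$ with Rayleigh quotient at most $\eta^2/8$. Cheeger's sweep over the values $x_u^2/\mu_u$ then finds a nonempty $S'\subseteq S$ with $\partial(S')\le(\eta/2)\mu(S')$.

Repeatedly delete any vertex $u$ that sends weight more than $2\mu_u/3$ out of the current set. Each deletion lowers the boundary by at least $\mu_u/3$. So the deleted mass is at most $3\partial(S')\le\mu(S')/2$, and the final set $C$ has $\partial(C)\le\eta\mu(C)$.

The mass-normalized Laplacian of the subgraph induced on $C$ is at least $A_C-\frac23I$. Its second eigenvalue is therefore at least $4/5-2/3>1/10$.

On an arbitrary input, we run the same steps. We check the boundary directly and estimate this second eigenvalue within $1/40$ by the power method. We return $C$ only if the boundary check passes and the estimate is at least $3/40$, which certifies (3). Singletons need no estimate. ∎

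### 5.2 Removing Clusters

Suppose we hold $a$ disjoint clusters. Let $\Omega$ be the set of remaining vertices, and put $r=k-a$. The next lemma shows that errors do not accumulate as clusters are removed.

**Lemma 5.2.** *The matrix $A_\Omega$ has at least $r$ eigenvalues in $[0,40\gamma]$, and at most $r+w$ eigenvalues in $[0,0.9)$.*

**Proof.** Consider the vectors that lie in the span of the lowest $k$ eigenvectors of $A$ and are orthogonal to the columns of $\Psi$. They form a space of dimension at least $r$. If $x$ is a unit vector in this space, summing (3) over the clusters gives $\|x-x_\Omega\|^2\le20\gamma$. Since $A\preceq I$,
$$x_\Omega^\top Ax_\Omega\le(\sqrt\gamma+\sqrt{20\gamma})^2\le40\gamma\|x_\Omega\|^2.$$
Restriction to $\Omega$ is injective on this space, so the first claim follows.

For the second claim, let $x$ lie in the span of the eigenvectors of $A_\Omega$ with eigenvalue below $0.9$, and let $y\in\mathrm{range}\,\Psi$. Then $x\perp y$. By (4) and Cauchy–Schwarz,
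$$\|A^{1/2}(x+y)\|^2\le(0.9+2\eta)\|x+y\|^2.$$
So the direct sum of the two spaces has dimension at most $k+w$. ∎

### 5.3 Finding Many Clusters at Once

Let $P$ be a filter of $A_\Omega$ that equals $1$ on $[0,40\gamma]$ and $0$ on $[80\gamma,\infty)$. For $u\in\Omega$, let $z_u$ be the $u$th column of $P$, and put
$$\ell_u=\|z_u\|^2,\qquad \xi_u=z_u/\|z_u\|,\qquad \rho_{uv}=\langle\xi_u,\xi_v\rangle.$$
Vertices with $z_u=0$ contribute nothing to sums weighted by $\ell$, and we omit them there. Let $s=1/100$. One *round* does the following.

1. Multiply $P$ by a Gaussian Johnson–Lindenstrauss matrix with $O(\log nU)$ rows, as in [SS11]. Call $u$ *active* if its estimated $\ell_u$ is at least $\gamma/n$. With high probability, the inactive vertices have total $\ell$-mass at most $2\gamma$. For active $u,v$, we then know $\ell_u$ within a factor $2$ and $\|\xi_u-\xi_v\|$ within $s/2$.
2. Make each active $u$ a *pivot* independently, with probability $\min\{1,\Theta(\ell_u\log nU)\}$.
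3. From each pivot $u$, search the graph, entering only active vertices $v$ for which the estimate of $\|\xi_u-\xi_v\|$ is at most $2.5s$. Run Extract on the set $S_u$ that is reached.
4. Keep a maximal disjoint subfamily of the clusters returned.

**Lemma 5.3.** *With high probability, a round takes time $\tilde O(m)$, and if $r\ge\max(1,w/\gamma)$ it finds at least $r/4$ new clusters.*

**Proof.** Define the cap $B_v(t)=\{u\text{ active}:\|\xi_u-\xi_v\|\le t\}$. For each $v$,
$$\sum_u\ell_u\rho_{uv}^2=\|P\xi_v\|^2\le1. \tag{5}$$
Hence, for $t\le1/2$,
$$\ell(B_v(t))\le(1-t^2/2)^{-2}\le1+2t^2. \tag{6}$$
A vertex $v$ can be reached only from pivots in $B_v(3s)$. By (6) and a Chernoff bound, there are $O(\log nU)$ of these. This proves the time bound.

Now assume $r\ge\max(1,w/\gamma)$. Let $\Pi$ project onto the eigenvectors of $A_\Omega$ with eigenvalue below $0.9$, and let $\sigma=\mathrm{Tr}\,P^2=\sum_u\ell_u$. By Lemma 5.2,
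$$\sigma\ge r,\qquad P^2\preceq\Pi,\qquad \mathrm{Tr}(\Pi-P^2)\le w\le\gamma\sigma,\qquad A_\Omega\succeq0.9(I-\Pi). \tag{7}$$

*Step 1: most of the sum in (5) comes from nearly parallel vectors.* Put $g(z)=z\otimes z/\|z\|$ and $g(0)=0$. Let $T$ be the Gram matrix of the vectors $g(z_u)$, so that $T_{uv}=\sqrt{\ell_u\ell_v}\,\rho_{uv}^2$. This matrix is positive semidefinite, has nonnegative entries, and has trace $\sigma$. By (5), $T\sqrt\ell\le\sqrt\ell$ entrywise, so Schur's test gives $\|T\|\le1$.

The map $g$ is positively homogeneous. If $z$ and $z'$ have cosine $\rho$, then
$$\|g(z)-g(z')\|^2=(\|z\|-\|z'\|)^2+2\|z\|\|z'\|(1-\rho^2)\le2\|z-z'\|^2.$$
Apply this to $z_u/\sqrt{\mu_u}$ and $z_v/\sqrt{\mu_v}$ on every edge, taking $z=0$ outside $\Omega$. Summing with the edge weights gives
$$\mathrm{Tr}(A_\Omega T)\le2\,\mathrm{Tr}(A_\Omega P^2)\le160\gamma\sigma.$$
Let $\delta_v=1-\sum_u\ell_u\rho_{uv}^3$, which is nonnegative by (5). Using (7),
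$$\sum_v\ell_v\delta_v=\mathrm{Tr}\big(T(I-P^2)\big)\le\mathrm{Tr}(\Pi-P^2)+\tfrac{10}9\mathrm{Tr}(A_\Omega T)\le200\gamma\sigma.$$

Put $e_u=(\Pi-P^2)_{uu}\ge0$. Membership in caps is symmetric, so (6) and (7) give
$$\sum_{v\text{ active}}\ell_v\,e(B_v(4s))\le2\gamma\sigma.$$
Call an active vertex $v$ *good* if $\delta_v\le2000\gamma$ and $e(B_v(4s))\le20\gamma$. By Markov's inequality, the good vertices have $\ell$-mass at least $\sigma/2$.

*Step 2: each good vertex leads to a cluster.* Fix a good $v$, and write $B=B_v(s)$ and $B^+=B_v(4s)$. The vector $h=P\xi_v$ satisfies $h_u^2=\ell_u\rho_{uv}^2$, $\|h\|\le1$, and $h^\top Ah\le80\gamma$.

Let $m_0$ be the sum of $h_u^2$ over all $u$ with $\|\xi_u-\xi_v\|\le s$. Then
$$1-\delta_v\le m_0+(1-s^2/2)(1-m_0),$$
so $m_0\ge1-O(\gamma)$. Inactive vertices contribute at most $2\gamma$ to $m_0$. Thus the restriction $h_B$ satisfies
$$\|h_B\|^2\ge1-O(\gamma),\qquad h_B^\top Ah_B=O(\gamma). \tag{8}$$
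In particular, $\nu_1(B)=O(\gamma)$.

By (7) and (8), the principal submatrix $\Pi_{B^+}$ has an eigenvalue at least $1-O(\gamma)$. Its trace is
$$\ell(B^+)+e(B^+)\le1+32s^2+20\gamma.$$
So its other eigenvalues are at most $32s^2+O(\gamma)$, and (7) gives $\nu_2(B^+)\ge4/5$.

The matrix $A_B$ is block diagonal over the connected components of the subgraph induced on $B$. Since $\nu_2(B)\ge4/5$, one component $B^*$ has $\nu_1(B^*)=O(\gamma)$, and all the other blocks are at least $\frac45I$. By (8), all but $O(\gamma)$ of the squared norm of $h_B$ lies on $B^*$. Therefore $\ell(B^*)\ge1/2$, and with high probability $B^*$ contains a pivot $u$.

Since $B^*$ is connected and contained in $B_u(2s)$, we have
$$B^*\subseteq S_u\subseteq B_u(3s)\subseteq B^+.$$
Hence $\nu_1(S_u)=O(\gamma)$ and $\nu_2(S_u)\ge4/5$. For small enough $\gamma$, Lemma 5.1 returns a cluster inside $B^+$.

*Step 3: counting.* Choose a maximal set of good vertices whose vectors $\xi_v$ are more than $14s$ apart. Their caps of radius $14s$ cover all good vertices, so by (6) there are at least $\sigma/4$ of them.

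By Step 2 and the maximality of the family we keep, each of their caps $B_v(4s)$ meets a kept cluster. A kept cluster lies in a cap of radius $3s$, so it meets at most one of these caps. Thus we keep at least $\sigma/4\ge r/4$ clusters. ∎

**Proof of Theorem 4.1.** Start with no clusters and run $O(\log n)$ rounds. The algorithm need not know $k$ or $w$. By Lemma 5.3, it ends with $k-a<\max(1,w/\gamma)$, so $a\ge k-\Gamma w$. Together with (2), this gives the bound on $a$.

Finally, $(I-F_{\tau,2\tau})^2\preceq2A_\tau$. By (4),
$$\|(I-F_{\tau,2\tau})\Psi\|^2\le4\eta/(1-\gamma)\le10^{-6}.\qquad∎$$

## 6 Cut and Band Proofs

### 6.1 Constructing a Cut

**Proof of Lemma 4.2.** In this proof, $\gamma=1/(200(3K+2))$.

*Step 1: choose a window with few eigenvalues next to it.* Let $i_{\max}=O(\gamma^{-1}\log n)$ be large enough, and define $\zeta$ by $\zeta^{3(i_{\max}+2)}=1+\epsilon$. Let $w_i$ count the eigenvalues in $(\alpha_0\zeta^{-3i},\beta_0\zeta^{3i}]$. Lemma 2.2(4), applied to a difference of two filters, gives integers $\hat w_i\in[w_i,(1+\gamma/3)w_{i+1}]$.

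These integers are at most $2n$, so some odd $i\le i_{\max}$ has $\hat w_{i+1}\le(1+\gamma/3)\hat w_{i-1}$. Set $\alpha=\alpha_0\zeta^{-3i}$, $\beta=\beta_0\zeta^{3i}$, $w=w_i$ and $\hat w=\hat w_{i+1}$. Then
$$w\le N(\beta\zeta^3)-N(\alpha/\zeta^3)\le\hat w\le(1+\gamma)w. \tag{9}$$
We use four filters:
$$F_1=F_{\alpha/\zeta,\alpha},\qquad F_2=F_{\beta,\beta\zeta},\qquad F_3=F_{\beta\zeta,\beta\zeta^2},\qquad F_4=F_{\beta\zeta^2,\beta\zeta^3}.$$

*Step 2: factor $F_2$ through slightly more than $N(\beta)$ coordinates.* Let $\Pi$ project onto the range of $\Phi$, and let $\Delta=N(\beta)-a\le K(w+1)$. For $j=2,3,4$, put $R_j=F_j-\Pi$. Each of these $F_j$ is the identity on the range of $\Pi$. Therefore $0\preceq R_j\preceq I$ and $R_2R_3=R_2$.

Let $\mathcal W=\mathcal E(\beta\zeta^2)\cap\ker\Pi$ and $p=\dim\mathcal W\ge\Delta$. The range of $R_3$ lies in $\mathcal W$. The matrix $R_4$ is the identity on $\mathcal W$, and by (9) it has rank at most $\Delta+\gamma w$. Using Lemma 2.2(4), compute an integer $\hat p\in[p,(1+\gamma)(\Delta+\gamma w)]$, and set $d=\lfloor(1+\gamma)\hat p\rfloor$. Then
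$$p\le d\le(1+1/\gamma)(d-p+1),\qquad d-\Delta\le3\gamma\Delta+2\gamma w\le(w+1)/200.$$
Since $d-\Delta$ is an integer,
$$0\le a+d-N(\beta)\le w/100. \tag{10}$$

Draw a $d\times n$ sketch $G$. By Lemma 2.3, with probability at least $0.98$ it is well conditioned on $\mathcal W$. In that event
$$Y=R_3G^\top GR_3+I-R_3$$
has norm $O(1)$, and $Y\succeq c^2R_3^2+I-R_3\succeq\Omega(1)I$. We test $Y$, and define
$$B=\begin{bmatrix}\Phi& R_2G^\top\end{bmatrix},\qquad D=\begin{bmatrix}\Phi^+\\ GR_3Y^{-1}\end{bmatrix}.$$
Both are fast and have norm $O(1)$. From $R_2R_3=R_2$ we get $R_2Y=R_2G^\top GR_3$, and therefore
$$BD=\Pi+R_2=F_2. \tag{11}$$

Let $C_D\ge1$ be a constant upper bound on $\|D\|$. By (11), $B$ has at least $N(\beta)$ singular values that are at least $1/C_D$. Let $\mathcal N\subseteq\mathbb R^{a+d}$ be the span of the eigenvectors of $B^\top B$ with eigenvalue below $1/C_D^2$. By (10), $\dim\mathcal N\le w/100$.

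*Step 3: impose random constraints that spare the low spectrum.* Put $E=I-DF_1B$. For $x\in\mathcal E(\alpha/\zeta)$, equation (11) gives
$$BDx=x,\qquad EDx=0. \tag{12}$$
By (9) and (10), $\mathrm{rank}\,E\le a+d-N(\alpha/\zeta)\le1.02w$. On the other hand, $E$ is the identity on $\ker(F_1B)$, which has dimension at least $a+d-N(\alpha)\ge w$. So $E$ has at least $w$ singular values that are at least $1$.

Set $e=\lfloor\hat w/2\rfloor$. If $w\le1$, then $e=0$ and $\mathcal N=0$. We take $Z$ to be empty, and $B$ is already bounded below on $\mathbb R^{a+d}$.

Otherwise $w/3\le e\le0.51w$. Draw an $e\times(a+d)$ sketch $G'$, and put $Z=G'E$. By Lemma 2.3, with probability at least $0.97$ all of the following hold:

- $G'$ has norm $O(1)$ on $\mathrm{range}\,E+\mathcal N$.
- $\sigma_{\min}(G'W)=\Omega(1)$, where $W$ consists of the top $w$ left singular vectors of $E$.
- $\|G'y\|=\Omega(\|y\|)$ for all $y\in\mathcal N$.

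Since $ZZ^\top\succeq G'WW^\top G'^\top$, the first two statements show that $Z$ is well conditioned and has independent rows.

Write any $y$ as $y_0+y_1$, with $y_0\in\mathcal N$ and $y_1\perp\mathcal N$. Then $\|y_1\|\le C_D\|By\|$. The vector $Ey-y_0=y_1-DF_1By$ has norm $O(\|By\|)$ and lies in $\mathrm{range}\,E+\mathcal N$. Hence $\|G'y_0\|\le\|Zy\|+O(\|By\|)$, and so
$$\|y\|=O(\|By\|+\|Zy\|).$$
We test both $Z$ and the matrix formed by stacking $B$ on $Z$. This proves part 1.

By (12), $V$ contains $\mathcal E(\alpha/\zeta)$. Also $V\subseteq\mathrm{range}\,B\subseteq\mathcal E(\beta\zeta)$. This proves part 2. Part 3 follows from $\dim V=a+d-e$, from (10), and from the bounds on $e$. ∎

### 6.2 A Basis for a Kernel

The next lemma uses a discrete form of Kato's transport of a subspace along a path of projectors [Kat50].

**Lemma 6.1.** *Let $S$ be a fast, well-conditioned $r\times(r+b)$ matrix, with $b\ge1$ and $r=O(b)$. With high probability, in time $\tilde O(m)$, we can construct a fast orthonormal basis of $\ker S$.*

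**Proof.** Assume $r\ge1$. Let $Y=S^\top(SS^\top)^{-1/2}$, and let $Y_0$ consist of the first $r$ columns of $I_{r+b}$. Both have orthonormal columns. Draw an $(r+b)\times r$ sketch $G$, and follow the piecewise linear path
$$Y_0\ \longrightarrow\ Y_0+G/14\ \longrightarrow\ Y+G/14\ \longrightarrow\ Y.$$
With probability at least $0.98$, parts 1 and 3 of Lemma 2.3 hold with $W=I$, $D_0=14Y_0$ and $D_1=14Y$. Then $\|G\|\le7$, so $\sigma_{\min}\ge1/2$ on the outer segments. On the middle segment, $\sigma_{\min}=\Omega(1)$.

Choose points $Y_0,Y_1,\dots,Y_h=Y$ by dividing each segment evenly, where $h$ is a large constant. Test $\|G\|$ and each $\sigma_{\min}(Y_i)$. Consecutive points are at distance $O(1/h)$.

Let $\Pi_i$ be the fast projector onto $\ker Y_i^\top$. For $x\in\ker Y_i^\top$,
$$\|(I-\Pi_{i+1})x\|\le\frac{\|(Y_{i+1}-Y_i)^\top x\|}{\sigma_{\min}(Y_{i+1})}=O(1/h)\|x\|.$$
So each projection retains a fraction $1-O(h^{-2})$ of the squared norm, and for large $h$ their product retains at least half. Apply $\Pi_h\cdots\Pi_1$ to the last $b$ columns of $I_{r+b}$. The result is a fast, well-conditioned basis of $\ker S$. Lemma 2.2(2) makes it orthonormal. ∎

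### 6.3 Constructing a Band

**Proof of Lemma 4.3.** Primed symbols refer to the cut $V'$. We have $V'\subseteq V$, and we know $b=\dim V-\dim V'$. Assume $b\ge1$, since otherwise there is nothing to do. Lemma 4.2(3) and $\beta'\le\alpha$ give
$$N(\beta)-N(\alpha')\le4(b+1)\le8b.$$
Consequently,
$$w,\ w',\ d',\ e,\ \Delta=O(b),\qquad a-a'\le N(\beta)-N(\beta')+K(w'+1)=O(b), \tag{13}$$
where again $\Delta=N(\beta)-a$.

*Step 1: describe the band as a kernel.* Consider the fast matrix
$$T=\begin{bmatrix}B'^\top B&-Z'^\top\\ Z&0\end{bmatrix}.$$
It has norm $O(1)$, and it has $b$ more columns than rows.

A vector $x$ is orthogonal to $V'=B'(\ker Z')$ exactly when $B'^\top x\in\mathrm{range}\,Z'^\top$. So $(y,z)\mapsto By$ maps $\ker T$ onto $V\cap V'^\perp$. On $\ker T$ we have $\|z\|=O(\|y\|)=O(\|By\|)$, so this map is a well-conditioned bijection.

We next solve $T(y,z)=(f,g)$ for arbitrary $f,g$, with a solution of norm $O(\|f\|+\|g\|)$. Put $y_0=Z^+g$ and $f_1=f-B'^\top By_0$. Since $B'$ is well conditioned on $\ker Z'$, there is $x\in V'$ of norm $O(\|f_1\|)$ such that $B'^\top x-f_1\perp\ker Z'$. Write $B'^\top x-f_1=Z'^\top z$. Since $V'\subseteq V$, we can write $x=By_1$ with $y_1\in\ker Z$. Then $(y_0+y_1,z)$ is a solution of the required norm. Thus $T$ is well conditioned.

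*Step 2: match all but $O(b)$ of the sets of $\Psi'$.* Match a set $C'$ of $\Psi'$ with a set $C$ of $\Psi$ if
$$\langle\psi_{C'},\psi_C\rangle^2\ge1-2\cdot10^{-4}.$$
Each set has at most one partner, and all pairs can be found in time $\tilde O(n)$.

Let $\Pi$ project onto the range of $\Phi$. The range of $\Phi'$ lies in $\mathcal E(\beta)$, so $(I-\Pi)\Phi'$ has rank at most $\Delta$ and norm at most $1$. Hence all but $10^6\Delta$ of its columns have norm at most $10^{-3}$. Call the corresponding sets *regular*. If $C'$ is regular, the anchor conditions place $\psi_{C'}$ within distance $10^{-2}$ of the range of $\Psi$.

For such a set, put $p_C=\mu(C\cap C')/\mu(C')$ and $f_C=\mu(C\cap C')/\mu(C)$. Then
$$\sum_Cp_C\le1,\qquad \sum_Cp_Cf_C=\sum_C\langle\psi_{C'},\psi_C\rangle^2\ge1-10^{-4}.$$
Say that $C'$ *owns* $C$ if $f_C>1/2$. Each $C$ has at most one owner, and each regular $C'$ owns at least one set. If $C'$ owns only $C$, then
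$$1-10^{-4}\le p_Cf_C+(1-p_C)/2\le(1+p_Cf_C)/2,$$
so $C'$ and $C$ are matched.

If there are $a^*$ regular sets, at most $a-a^*$ of them own two or more sets. The number of unmatched sets of $\Psi'$ is therefore at most
$$(a'-a^*)+(a-a^*)\le2\cdot10^6\Delta+(a-a')=O(b).$$

*Step 3: eliminate the matched pairs.* Let $\Psi_1,\Psi_1',\Phi_1,\Phi_1'$ consist of the matched columns, in corresponding order. Each difference $\psi_C-\psi_{C'}$ has norm at most $0.02$. Split it into its part on $C$ and its part on $C'\setminus C$. The first parts have disjoint supports, and so do the second parts. Therefore $\|\Psi_1-\Psi_1'\|\le0.04$.

The matched rows and columns of $T$ form the square block $T_{11}=\Phi_1'^\top\Phi_1$, and $\|T_{11}-I\|\le0.05$. So the Schur complement
$$S=T_{22}-T_{21}T_{11}^{-1}T_{12}$$
is fast and has norm $O(1)$. It is well conditioned, because a solution of $T(u_1,u_2)=(0,g)$ gives a solution of $Su_2=g$.

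The number of rows of $S$ is $d'+e$ plus the number of unmatched sets of $\Psi'$. By (13) and Step 2, this is $O(b)$. Also, $S$ has $b$ more columns than rows. Lemma 6.1 therefore gives a fast orthonormal basis of $\ker S$.

The map $u_2\mapsto(-T_{11}^{-1}T_{12}u_2,\,u_2)$ is a well-conditioned bijection from $\ker S$ to $\ker T$. Composing it with the map of Step 1 gives a fast, well-conditioned basis of $V\cap V'^\perp$. Lemma 2.2(2) makes this basis orthonormal. ∎

## 7 Random Matrix Analysis

We prove Lemma 2.3 first for Gaussian matrices, by a standard net argument (see [RV09]). We then pass to sparse matrices by universality, as Chenakkod, Dereziński, Dong and Rudelson [CDDR24] did for subspace embeddings.

**Theorem 7.1** (Spectrum universality, Brailovskaya and van Handel [BvH24]). *Let $X=X_0+\sum_iX_i$ be a $d\times d$ symmetric matrix, where $X_0$ is fixed and the $X_i$ are independent, centered symmetric matrices with $\|X_i\|\le R$. Let $X^g$ be a Gaussian matrix whose entries have the same means and covariances. Put*
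$$\sigma^2=\|\mathbb E(X-X_0)^2\|,\qquad \sigma_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E\,|\langle x,(X-X_0)y\rangle|^2.$$
*With probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $X$ and $X^g$ is*
$$O\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big).$$

**Proof of Lemma 2.3.** Suppose first that $G$ is Gaussian. Then $GW$ has independent Gaussian entries of variance $1/q$. The standard Gaussian norm bound gives $\|GW\|\le5+\sqrt{p/q}$ with probability at least $1-e^{-8}$.

Put $p_+=\max(p,q)$ and $p_-=\min(p,q)$, and transpose if necessary so that the matrix is tall. For a fixed unit vector and a fixed shift, the image has norm at most $t$ with probability at most $(\sqrt e\,t)^{p_+}$. This follows by multiplying the maximum Gaussian density by the volume of the ball.

The unit sphere of $\mathbb R^{p_-}$ has a $t$-net of size at most $2p_-(1+2/t)^{p_--1}$ [RV09]. So the probability that the norm bound holds and $\sigma_{\min}\le t$ is at most
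$$C_1^{p_+}t^{p_+-p_-+1}\le(C_1^Kt)^{p_+-p_-+1},$$
where $C_1$ depends only on $K$. A small constant $t$ makes this at most $10^{-3}$, which proves part 2.

For part 3, we also take a net of the segment of shifts, which costs a factor $O(1/t)$. The bound becomes $(C_2^Kt)^{q-p}$. Since $q-p\ge1$, it can again be made at most $10^{-3}$.

Now suppose that $G$ is sparse, so that $q>s$. Let $Y$ be the tall orientation of $D+GW$, for a fixed shift $D$, and set
$$X=\begin{bmatrix}I&Y\\ Y^\top&0\end{bmatrix}.$$
The eigenvalues of $X$ are $\big(1\pm\sqrt{1+4\sigma_i(Y)^2}\big)/2$, together with copies of $1$. So the top of its spectrum determines $\|Y\|$. Its spectrum stays a constant distance from $0$ exactly when $\sigma_{\min}(Y)=\Omega(1)$.

Write $X$ as a sum over the entries of $G$. Then $R\le s^{-1/2}$, $\sigma^2=\max(1,p/q)\le K$, and $\sigma_*\le2/\sqrt q\le2/\sqrt s$. Apply Theorem 7.1 with $t=O(\log 2n)$. By taking $s_0$ large, we make both the Hausdorff distance and the failure probability smaller than any prescribed constants. This transfers parts 1 and 2. For part 3, apply it at a constant number of closely spaced points of the segment, and use that $\sigma_{\min}$ is Lipschitz. ∎

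## A Applying Functions of Fast Matrices

**Proof of Lemma 2.2.** Part 1 follows by computing the intermediate products to accuracy $\delta/\mathrm{poly}(nU)$. Likewise, when we evaluate a bounded polynomial of degree $D$ in a symmetric fast matrix, errors are amplified by at most $2^{O(D)}$. So a function of that matrix is fast if it has computable uniform $\delta$-approximations of degree $\log^{O(1)}(nU/\delta)$ on a fixed interval containing the spectrum.

For part 2, the functions $x^{-1}$ and $x^{-1/2}$ have such approximations of degree $O(\log(1/\delta))$ on any fixed positive interval. Apply them to whichever of $B^\top B$ and $BB^\top$ is invertible.

For part 3, the matrix
$$X=(I+H/s)^{-1}=M^{1/2}(M+L/s)^{-1}M^{1/2}$$
is fast by Theorem 2.1, because $M+L/s$ is a Laplacian with one vertex grounded. Eigenvalues of $H$ that are at most $s$ map to $[1/2,1]$. Those that are at least $t$ map to $[0,1/2-h]$, where $h=\Omega(1/\log n)$.

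Across the interval between these two, use a rescaled copy of the smooth step
$$g(x)=\frac{e^{-1/x}}{e^{-1/x}+e^{-1/(1-x)}},\qquad 0<x<1,$$
extended by $0$ and $1$. This function is in the Gevrey class of order $2$, which means that $\|g^{(k)}\|_\infty\le(Ck^2)^k$ for an absolute constant $C$. By Jackson's theorem, the rescaled step has a polynomial approximation of degree $D\ge2k$ with error $\big(O(k^2/(hD))\big)^k$. Take $k=O(\log(n/\delta))$ and $D=O(k^2/h)$. Chebyshev interpolation computes such a polynomial, losing only a factor $O(\log D)$ in the error. For a fast matrix $0\preceq A\preceq I$, apply the same construction directly to $I-A$.

For part 4, note that $k_1\le\mathrm{Tr}\,S\le k_2$. The Gaussian trace estimator with $O(\gamma^{-2}\log nU)$ samples has relative error at most $\gamma/10$ with high probability [AT11]. After scaling and allowing for numerical error, it gives a number between $\mathrm{Tr}\,S$ and $(1+\gamma/2)\mathrm{Tr}\,S+\gamma/2$. We may assume $\gamma<1$, and we return the floor of this number.

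For part 5, run $O(\log nU)$ steps of the power method from a Gaussian start on the smaller Gram matrix $X$ of the given matrix. Then do the same on $CI-X$, where $C$ is a constant upper bound on $\|X\|$. ∎
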